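\documentclass{article}
\usepackage{amsfonts,amsmath,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\let\epsilon=\varepsilon
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Pc}{\mathcal P}

\title{Testing uniqueness in Tsirelson's equation:\\ the exact range of an impossibility theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent We observe $n$ steps of a solution of Tsirelson's equation $\eta_k=\xi_k\eta_{k-1}$, with i.i.d.\ noise in a compact metrizable group acting transitively on a compact metric space $X$. Can we test whether uniqueness in law holds? Delattre and Rosenbaum proved that on the circle this is impossible. We show that it is impossible exactly when some increasing sequence of intransitive closed subgroups has a union with dense orbits. For connected $X$, a test exists if and only if $X$ is a manifold with finite fundamental group. For a group acting on itself, a test exists if and only if the identity component is a semisimple Lie group and there are finitely many maximal open subgroups. On connected Riemannian manifolds we find the exact size of the worst-case observation errors that a test valid for all solutions can tolerate; for $O(3)$ acting on the two-sphere it is about $9.36$ degrees. Finally, we construct a totally disconnected space which admits a pointwise test but no uniform test.
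\end{abstract}

\section{Introduction}\label{intro}

On which state spaces can the past of a solution of Tsirelson's equation tell us whether this solution is the only one? Let $G$ be a compact metrizable group acting continuously, transitively and isometrically on a compact metric space $(X,d)$ with at least two points. Let $\nu$ be a probability law on $G$. An $X$-valued process $(\eta_k)_{k\in-\N}$ is a \emph{solution} associated to $\nu$ if
\begin{equation}\label{eq}
\eta_k=\xi_k\eta_{k-1},\qquad k\in-\N,
\end{equation}
where $\xi_k$ has law $\nu$ and is independent of $(\eta_j,\xi_j)_{j<k}$. Write $m$ for the invariant probability measure on $X$. If $U$ has law $m$ and is independent of an i.i.d.\ sequence $(\xi_k)$ with law $\nu$, then
\begin{equation}\label{unif}
\eta_0=U,\qquad \eta_{-n}=\xi_{-n+1}^{-1}\cdots\xi_0^{-1}U
\end{equation}
defines the \emph{uniform solution}. Uniqueness in law means that every solution has the law of this one. The equation was analysed by Yor \cite{y} for $X=G=\mathbb R/\Z$, and on compact groups in \cite{auy}; see also the survey \cite{yy}.

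Delattre and Rosenbaum \cite{dr} proved that, on the circle, uniqueness cannot be tested from $\eta_0,\dots,\eta_{-n}$, even if the level is only required to hold pointwise in $\nu$. They deduced this from the impossibility of testing whether a law on $\N$ has finite support. We determine how far their conclusion extends.

Throughout, subgroups are closed. An \emph{exhausting chain} is an increasing sequence of intransitive subgroups whose union has transitive closure. On the circle, the groups $2^{-k}\Z/\Z$ form such a chain. For a subgroup $H$ and $x\in X$, we set
$$\rho(H,x)=\max_{y\in X}d(y,Hx),\qquad r=\inf\{\rho(H,x):\ H\text{ intransitive},\ x\in X\}.$$
An exhausting chain forces $r=0$, so there are three situations. We prove that they behave as follows.
\begin{itemize}
\item[-] \emph{Case A}: If there is an exhausting chain: \emph{no pointwise test exists.}
\item[-] \emph{Case B}: If $r>0$: \emph{there is a test which never wrongly announces uniqueness, has exponentially small error under uniqueness, and tolerates observation errors of a fixed size.}
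\item[-] \emph{Case C}: If $r=0$ and there is no exhausting chain: \emph{a pointwise test exists, but no test tolerates observation errors of a fixed size.}
\end{itemize}
When $X$ is connected or $X=G$, we show that Case C does not occur and we identify the spaces in Case B. For Riemannian manifolds we show that the critical error size is $r/2$. We also construct a space in Case C on which there is no uniform test, even with exact observations. The uniform and pointwise notions of test of \cite{dr} are therefore different for this problem.

Let us indicate what comes from earlier work. Once the chain is given, Case A is a short reduction to \cite{dr}. The new points are that chains are the only obstruction, and the description of the spaces which have one. Dembo and Peres \cite{dp} showed that disjoint $F_\sigma$ hypotheses can be told apart from i.i.d.\ data, and Boeken, Skapinakis, Genin and Mooij \cite{bsgm} characterized testability at finite precision in such terms. We use a diagonal argument of the same kind. Here the data are dependent and in general do not reveal the noise, and the main task is to verify the $F_\sigma$ property.

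On the geometric side, Gorodski, Lange, Lytchak and Mendes \cite{gllm} proved that a compact connected homogeneous Riemannian manifold has $r>0$ exactly when its fundamental group is finite. We rely on their theorem. The compact groups that are not limits of proper subgroups are known in the Lie case, see \cite{ckkp}, and in the profinite case \cite{gs}. Being a limit is weaker than being an increasing limit, and our example shows that for homogeneous spaces the corresponding distinction changes the answer.

Section \ref{Setting} defines three notions of test and Section \ref{Candidate} introduces the statistic we use. The results are stated in Section \ref{Results} and proved in Section \ref{Proofs}.

\section{Testing framework}\label{Setting}

Let $\Pc_1$ be the set of laws $\nu$ for which uniqueness in law holds, and let $\Pc_0$ be its complement. The null hypothesis is $\Pc_0$. We write $\Pb^*_\nu$ and $\E^*_\nu$ for probability and expectation under \eqref{unif}, and $m_H$ for the Haar probability measure of a subgroup $H$. A test is a sequence of measurable maps $A_n:X^{n+1}\to[0,1]$, where $A_n(\eta_0,\dots,\eta_{-n})$ is the probability of announcing uniqueness.

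\subsection{Uniform and pointwise tests}

Following \cite{dr}, we require $\E^*_\nu[A_n]\to1$ for every $\nu\in\Pc_1$. The test is \emph{uniform} if in addition
$$\limsup_n\,\sup_{\nu\in\Pc_0}\E^*_\nu[A_n]<1,$$
and \emph{pointwise} if
$$\sup_{\nu\in\Pc_0}\,\limsup_n\,\E^*_\nu[A_n]<1.$$

\subsection{Test with bounded precision}

A \emph{$\delta$-perturbation} of a solution $\eta$ is any process $\tilde\eta$, defined on a possibly enlarged probability space, such that $d(\tilde\eta_k,\eta_k)\le\delta$ for all $k$. Rounded observations are an example. A test \emph{works at precision $\delta$} if there is $\alpha<1$ such that, for every solution (uniform or not) and every $\delta$-perturbation of it, $\E[A_n(\tilde\eta_0,\dots,\tilde\eta_{-n})]$ tends to $1$ when $\nu\in\Pc_1$ and has upper limit at most $\alpha$ when $\nu\in\Pc_0$.

\section{Candidate test statistic}\label{Candidate}

For a non-empty set $S\subset G$, let $H(S)$ be the smallest subgroup that contains $S^{-1}S$ and is normalized by $S$. For $g\in S$ and $\ell\ge1$ we have $S^\ell\subset g^\ell H(S)$. If $S$ is a subgroup then $H(S)=S$. We put $H_\nu=H(\operatorname{supp}\nu)$ and $P_\nu f(x)=\int f(gx)\,\nu(dg)$. The next lemma is a form of the classical Kawada--It\^o theorem \cite{ki,st}. We include its proof for completeness.

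\begin{lemma}\label{lemKI}
We have $\nu\in\Pc_1$ if and only if $H_\nu$ is transitive. In that case $P_\nu^\ell f\to m(f)$ uniformly as $\ell\to\infty$, for every continuous $f$.
\end{lemma}

It is tempting to announce uniqueness when the path fills $X$. This fails for an irrational rotation of the circle, so we look at pairs of states instead. Define
$$R_n=\min_{1\le\ell\le n}\ \max_{x,y\in X}\ \min_{0\le i\le n-\ell}\ \max\bigl(d(x,\eta_{-i-\ell}),\,d(y,\eta_{-i})\bigr).$$
Thus $R_n$ is small when, for some lag, the observed pairs fill $X\times X$. It is non-increasing in $n$, and it changes by at most $\delta$ under a $\delta$-perturbation.

\begin{proposition}\label{prop}
Consider any solution associated to $\nu$.
\begin{enumerate}
\item If $\nu\in\Pc_0$, then almost surely $R_n\ge\frac12\max_x\rho(H_\nu,x)>0$ for all $n$.
\item If $\nu\in\Pc_1$ and $\epsilon>0$, there are $C,c>0$, depending on $\nu$ and $\epsilon$, such that $\Pb[R_n\ge\epsilon]\le Ce^{-cn}$ for all $n$.
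\end{enumerate}
\end{proposition}

This holds on the circle too, so it does not by itself give a test. One still needs a threshold for $R_n$ which does not depend on $\nu$.

\section{Possibility and impossibility of testing}\label{Results}

Our first result says that such a threshold exists whenever any pointwise test does.

\begin{theorem}\label{thmchain}
A pointwise test exists if and only if there is no exhausting chain. More precisely:
\begin{enumerate}
\item Assume that there is an exhausting chain. Let $\alpha\in[0,1)$ and let $(A_n)$ be a test, which may also depend on $\xi_0,\dots,\xi_{-n+1}$. If $\limsup_n\E^*_\nu[A_n]\le\alpha$ for all $\nu\in\Pc_0$, then $\liminf_n\E^*_\nu[A_n]\le\alpha$ for some $\nu\in\Pc_1$.
\item Assume that there is no exhausting chain. There is a deterministic sequence $\epsilon_n\to0$ such that, for every $\nu$ and every solution, almost surely $\mathbf 1_{\{R_n<\epsilon_n\}}=\mathbf 1_{\{\nu\in\Pc_1\}}$ for all large $n$.
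\end{enumerate}
\end{theorem}

The criterion is the same if the two hypotheses are exchanged: apply Part 1 to $1-A_n$. We now make it explicit for the two main families of state spaces. The identity component of $G$ is denoted by $G^0$, and the trivial group counts as semisimple.

\begin{theorem}\label{thmclass}
Assume that $X$ is connected, or that $X=G$ with the action by left translations. The following are equivalent.
\begin{enumerate}
\item[(a)] A pointwise test exists.
\item[(b)] A uniform test exists.
\item[(c)] $r>0$.
\item[(d)] When $X$ is connected: $X$ is a manifold with finite fundamental group. When $X=G$: the group $G^0$ is a semisimple Lie group and $G$ has finitely many maximal open subgroups.
\end{enumerate}
\end{theorem}

\begin{remark}
For connected $X$, the answer depends only on the topology of $X$ and not on the group. Among groups acting on themselves, uniqueness can be tested on $SU(n)$ for $n\ge2$, on $O(n)$ for $n\ge3$, and on the $p$-adic integers. It cannot be tested on $U(n)$, $O(2)$, $SO(3)^{\N}$ or $\prod_{p\text{ prime}}\Z/p\Z$.
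\end{remark}

Next we determine how much rounding can be afforded.

\begin{theorem}\label{thmprec}
Let $\delta>0$.
\begin{enumerate}
\item If $r=0$, no test works at precision $\delta$. If $\delta<r/4$, the test $\mathbf 1_{\{R_n<r/4\}}$ works at precision $\delta$. It almost surely never errs under $\Pc_0$, and its error probability decays exponentially under each $\nu\in\Pc_1$.
\item Assume that $X$ is a connected Riemannian manifold and that $d$ is its geodesic distance. If $\delta<r/2$, there is a test with these same properties. If $\delta\ge r/2$, there are two solutions, associated to laws in $\Pc_0$ and $\Pc_1$ respectively, which have $\delta$-perturbations with the same law. Hence a test works at precision $\delta$ if and only if $\delta<r/2$.
\end{enumerate}
\end{theorem}

\begin{cor}\label{cor}
Let $O(N+1)$ act on the unit sphere $S^N$ with its geodesic distance. There is $\delta_0>0$ such that, for every $N\ge2$, some test works at precision $\delta_0$. For $N=2$, a test works at precision $\delta>0$ if and only if
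$$\delta<\frac12\arctan\sqrt{\frac{2\tan3^\circ}{\sin66^\circ}}=9.356\ldots^\circ.$$
\end{cor}

Finally, the assumption on $X$ in Theorem \ref{thmclass} cannot be dropped.

\begin{theorem}\label{thmex}
There is a pair $(G,X)$, with $G$ and $X$ totally disconnected, which belongs to Case C and satisfies
\begin{equation}\label{nopower}
\E^*_{m_G}[A_n]\le\sup_{\nu\in\Pc_0}\E^*_\nu[A_n]
\end{equation}
for every $n$ and every measurable $A_n:X^{n+1}\to[0,1]$. On this space a pointwise test exists, but no uniform test does.
\end{theorem}

\begin{remark}
Suppose that the noise is observed exactly and that there is no exhausting chain. Announcing uniqueness when $H(\{\xi_0,\dots,\xi_{-n+1}\})$ is transitive then gives a uniform test of level zero, by Section \ref{secpart2}. So \eqref{nopower} is caused by the noise being hidden. We do not know whether every space in Case C fails to have a uniform test.
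\end{remark}

\section{Proofs}\label{Proofs}

\subsection{Proof of Lemma \ref{lemKI} and Proposition \ref{prop}}

Write $S=\operatorname{supp}\nu$ and $H=H_\nu$, and fix $g\in S$.

Assume that $H$ is intransitive. Fix $x\in X$ and let $\mu_k$ be the image of $m_H$ under $h\mapsto g^khx$. Since $S\subset gH$ and $g$ normalizes $H$, we have $\mu_{k-1}P_\nu=\mu_k$. Kolmogorov's theorem gives a solution with marginals $\mu_k$. As $\mu_0$ is carried by $Hx$, it differs from $m$, so $\nu\in\Pc_0$.

Assume that $H$ is transitive. Let $V$ be a finite-dimensional $G$-invariant space of complex continuous functions with zero mean. Suppose that $P_\nu f=\theta f$ with $f\in V$, $f\ne0$ and $|\theta|=1$. Strict convexity of $L^2(m)$ gives $f\circ s=\theta f$ for all $s\in S$. Hence the subgroup generated by $S$ acts on $\mathbb Cf$ through a character which is constant on $S$. Its kernel contains $H$, so $f$ is constant, a contradiction. Thus $P_\nu$ has spectral radius less than $1$ on $V$. By the Peter--Weyl theorem, $P_\nu^\ell f\to m(f)$ uniformly for every continuous $f$. For any solution, $\E[f(\eta_k)]=\E[P^\ell_\nu f(\eta_{k-\ell})]\to m(f)$. All marginals therefore equal $m$, and the Markov property determines the law. This proves the lemma.

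For Part 1 of the proposition, fix $x$ and choose $y'$ with $d(y',Hx)=\rho(H,x)$. Given $\ell$, put $y=g^\ell y'$. For each $i$ there is $h\in H$ with $\eta_{-i}=g^\ell h\eta_{-i-\ell}$, whence
$$\rho(H,x)\le d(g^\ell hx,y)\le d(x,\eta_{-i-\ell})+d(\eta_{-i},y).$$
This gives $R_n\ge\rho(H,x)/2$.

For Part 2, cover $X$ by open balls $B_1,\dots,B_J$ of radius $\epsilon/3$. By the lemma there are $\ell$ and $\beta\in(0,1)$ such that $P_\nu^\ell\mathbf 1_{B_a}\ge\beta$ on $X$ for all $a$. Fix $a,b$ and cut time into blocks of $2\ell$ steps. Given the past of a block, the chain is in $B_a$ at its middle and in $B_b$ at its end with probability at least $\beta^2$. Therefore $\Pb[R_n\ge\epsilon]\le J^2(1-\beta^2)^{\lfloor n/2\ell\rfloor}$.

\subsection{Spaces without an exhausting chain}

Choose normal subgroups $N_1\supset N_2\supset\cdots$ with trivial intersection such that the quotients $G_j=G/N_j$ are Lie groups, possibly finite. The space $X_j$ of $N_j$-orbits is a compact homogeneous manifold of $G_j$, with finitely many components. The maps $X\to X_j$ separate points, and by compactness a subgroup is transitive on $X$ if and only if it is transitive on every $X_j$. The components of $X$ are the $G^0$-orbits. A continuous surjective homomorphism of compact groups maps the identity component onto the identity component. For these standard facts, see \cite{hm}. We also use the following four results.
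\begin{itemize}
\item[(F1)] If a compact Lie group $L$ acts transitively on a manifold, then $L^0$ is transitive on each component. The commutator group $[L^0,L^0]$ is transitive on a component if and only if this component has finite fundamental group \cite[Lemma 31]{gllm}.
\item[(F2)] If $Y$ is a compact connected homogeneous Riemannian manifold with finite fundamental group, there is $\epsilon>0$ such that every closed group $H$ of isometries is transitive or satisfies $\operatorname{diam}(Y/H)>\epsilon$ \cite[Theorem 1]{gllm}.
\item[(F3)] Every compact Lie group has a finite subgroup meeting all its components \cite{bs}.
\item[(F4)] A compact group acting faithfully and transitively on a connected topological manifold is a Lie group \cite[Section 6.3]{mz}.
\end{itemize}

\begin{lemma}\label{lemsupp}
Assume that for every $j$ there is an intransitive subgroup $M$ with $MN_j=G$. Then there is an exhausting chain.
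\end{lemma}

\begin{proof}
If $M$ is intransitive, so is $MN_i$ for $i$ large. We can thus choose recursively integers $j_1<j_2<\cdots$ and intransitive subgroups $M_k$ such that
$$M_kN_{j_k}=G\quad\text{and}\quad N_{j_{k+1}}\subset M_k.$$
The subgroups $H_k=\bigcap_{i\ge k}M_i$ are increasing and intransitive. It is enough to show that $H_kN_{j_k}=G$, for then their union is dense in $G$.

Let $g\in G$ and pick $g_k\in M_k\cap gN_{j_k}$. Given $g_i\in M_k\cap\dots\cap M_i\cap gN_{j_k}$, pick $g_{i+1}\in M_{i+1}\cap g_iN_{j_{i+1}}$. The group $N_{j_{i+1}}$ is contained in $M_k,\dots,M_i$ and in $N_{j_k}$, so $g_{i+1}\in M_k\cap\dots\cap M_{i+1}\cap gN_{j_k}$. Any limit point of $(g_i)$ belongs to $H_k\cap gN_{j_k}$.
\end{proof}

Call an index $j$ \emph{good} if the components of $X_j$ have finite fundamental group and the map $X\to X_j$ is injective on each component of $X$.

\begin{lemma}\label{lemgood}
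If there is no exhausting chain, there is a good index.
\end{lemma}

\begin{proof}
We first show that the components of every $X_j$ have finite fundamental group. Suppose that this fails for $j$. Put $L=G_j$ and $L'=[L^0,L^0]$. Let $Z$ be the identity component of the centre of $L^0$, let $Z_k$ be its subgroup of elements of order dividing $2^k$, and let $F$ be given by (F3). Since $L'$ and $Z_k$ are normal in $L$, the sets $L'Z_kF$ are subgroups. They increase, and their union is dense because $L^0=L'Z$. Their identity component is $L'$, so by (F1) they are intransitive on $X_j$. Their preimages in $G$ form an exhausting chain, a contradiction.

Next, $\dim X_j$ is bounded. Suppose not, fix $j$, and choose $i>j$ with $\dim X_i>\dim G_j$. Let $J$ be the identity component of the kernel of $G_i\to G_j$, let $T$ be a maximal torus of $J$, and let $M$ be the normalizer of $T$ in $G_i$. Since the maximal tori of $J$ are conjugate in $J$, we have $MJ=G_i$. The Lie algebra of $G_i$ is a direct sum of ideals $\mathfrak j\oplus\mathfrak c$, where $\mathfrak j$ is the Lie algebra of $J$ and $\dim\mathfrak c=\dim G_j$. The Lie algebra of $M$ is $\mathfrak t\oplus\mathfrak c$, where $\mathfrak t$ is that of $T$. Hence
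$$\dim[M^0,M^0]\le\dim G_j<\dim X_i.$$
By (F1) and the first step, $M$ is intransitive on $X_i$. Its preimage in $G$ is an intransitive subgroup whose product with $N_j$ is $G$. As $j$ was arbitrary, Lemma \ref{lemsupp} gives a contradiction.

The non-decreasing sequence $\dim X_j$ is therefore constant from some index $j_1$ on. Let $Y$ be a component of $X$ and let $Y_j$ be its image, which is a component of $X_j$. For $i\ge j\ge j_1$, the equivariant map $Y_i\to Y_j$ is a finite covering. Degrees multiply, and the degree of $Y_i\to Y_{j_1}$ is at most $|\pi_1(Y_{j_1})|$. So there is $j$ such that $Y_i\to Y_j$ is bijective for all $i\ge j$. Since the maps $Y\to Y_i$ separate points, $Y\to Y_j$ is injective. By homogeneity the same holds for every component.
\end{proof}

Give $X_j$ an invariant Riemannian metric, distinct components being at infinite distance. A set is \emph{$\epsilon$-dense} if every point is at distance less than $\epsilon$ from it.

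\begin{lemma}\label{lemcrit}
Let $j$ be good. There is $\epsilon>0$ such that a subgroup $H$ is transitive on $X$ if and only if
\begin{enumerate}
\item[(i)] $H$ has an $\epsilon$-dense orbit in $X_j$, and
\item[(ii)] $H$ permutes the components of $X$ transitively.
\end{enumerate}
\end{lemma}

\begin{proof}
Only sufficiency needs proof. Under (i), the orbit meets each component $Y$ of $X_j$, and the stabilizer of $Y$ in $H$ has an $\epsilon$-dense orbit in $Y$. The quotient of $Y$ by this stabilizer has diameter at most $2\epsilon$. For $\epsilon$ small, (F2) shows that $H$ is transitive on $X_j$. By (F1), $H^0$ is then transitive on each component of $X_j$. Each component of $X$ is $H^0$-invariant and embeds equivariantly in one of these, so $H^0$ is transitive on it. We conclude by (ii).
\end{proof}

\subsection{Proof of Theorem \ref{thmchain}}

\subsubsection{Proof of Part 1}

We use \cite[Theorem 1]{dr} in the following form. Let $B_n:\N^n\to[0,1]$, and write $\E_\mu[B_n]$ for its mean on an i.i.d.\ sample with law $\mu$. If $\limsup_n\E_\mu[B_n]\le\alpha$ for every $\mu$ with finite support, then $\liminf_n\E_\mu[B_n]\le\alpha$ for some $\mu$ with infinite support.

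Let $(H_k)_{k\in\N}$ be an exhausting chain and set $\nu_\mu=\sum_k\mu(k)m_{H_k}$. If $\mu$ has finite support, the support of $\nu_\mu$ is one of the $H_k$, so $\nu_\mu\in\Pc_0$. Otherwise it is the closure of their union, so $\nu_\mu\in\Pc_1$. Let $B_n(k_1,\dots,k_n)$ be the expectation of $A_n$ when, in \eqref{unif}, the variables $U,\xi_0,\dots,\xi_{-n+1}$ are independent, $U$ has law $m$, and $\xi_{1-i}$ has law $m_{H_{k_i}}$. Then $\E_\mu[B_n]=\E^*_{\nu_\mu}[A_n]$, and the result follows.

\subsubsection{Proof of Part 2}\label{secpart2}

We show that $\Pc_1$ is a countable union of weakly compact sets. Let
$$E_k=\bigl\{(s_1,\dots,s_k)\in G^k:\ H(\{s_1,\dots,s_k\})\text{ is transitive}\bigr\}.$$
By Lemma \ref{lemgood} we may apply Lemma \ref{lemcrit}. The group $H(\{s_1,\dots,s_k\})$ is the closure of the set of values of a fixed family of words in $s_1,\dots,s_k$, namely the normal closure of the $s_a^{-1}s_b$ in the free group. If (i) holds, then by compactness finitely many of these words, applied to one point, already give an $\epsilon$-dense set. So (i) is an open condition on $G^k$. Condition (ii) holds if and only if, for every $i$, the group is transitive on the finite set of components of $X_i$. Each of these conditions is open and closed, so (ii) is closed. Thus $E_k$ is the intersection of an open set and a closed set, and we can write $E_k=\bigcup_lE_{k,l}$ with $E_{k,l}$ compact.

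Let $\nu\in\Pc_1$ and let $s_1,s_2,\dots$ be i.i.d.\ with law $\nu$. Almost surely they form a dense subset of $S=\operatorname{supp}\nu$. The groups $H(\{s_1,\dots,s_k\})$ increase. The closure of their union contains $S^{-1}S$ and is normalized by $S$, so it equals $H_\nu$, which is transitive. As there is no exhausting chain, almost surely one of these groups is transitive. Hence $\nu^{\otimes k}(E_k)>0$ for some $k$. Conversely, if $\nu^{\otimes k}(E_k)>0$, then $E_k$ meets $S^k$ and $H_\nu$ is transitive. Consequently
$$\Pc_1=\bigcup_{k,l,i}\bigl\{\nu:\ \nu^{\otimes k}(E_{k,l})\ge1/i\bigr\},$$
and each set on the right is weakly compact.

Write $\Pc_1$ as an increasing union of compact sets $K_j$. The map $\nu\mapsto\Pb^*_\nu[R_n\ge1/j]$ is upper semicontinuous, because the event is closed and the law of $(\eta_0,\dots,\eta_{-n})$ depends continuously on $\nu$. By Proposition \ref{prop} it decreases to $0$ on $K_j$ as $n\to\infty$. Dini's theorem gives integers $n_1<n_2<\cdots$ such that
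$$\sup_{\nu\in K_j}\Pb^*_\nu[R_{n_j}\ge1/j]\le2^{-j}.$$
Set $\epsilon_n=1/j$ for $n_j\le n<n_{j+1}$. If $\nu\in\Pc_1$, the Borel--Cantelli lemma and the monotonicity of $R_n$ show that almost surely $R_n<\epsilon_n$ for all large $n$. If $\nu\in\Pc_0$, then $R_n$ is bounded below by a positive constant, so $R_n\ge\epsilon_n$ for all large $n$.

\subsection{Proof of Theorem \ref{thmclass}}

By Proposition \ref{prop}, (c) implies that $\mathbf 1_{\{R_n<r/4\}}$ is a uniform test, which gives (b). Clearly (b) implies (a).

Assume (a). By Theorem \ref{thmchain} there is no exhausting chain, so there is a good index $j$. Each component of $X$ is then homeomorphic to a component of $X_j$. This proves (d) for connected $X$. If $X=G$, it shows that $G^0$ is isomorphic to $G_j^0$, a compact connected Lie group with finite fundamental group, hence semisimple. Suppose that $G$ has infinitely many maximal open subgroups. Each $G_i$ has finitely many open subgroups, so for every $i$ some maximal open subgroup $M$ does not contain $N_i$. Then $MN_i=G$, and Lemma \ref{lemsupp} gives a contradiction. Hence (d) holds.

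Assume (d). A decreasing sequence of closed subgroups of a compact Lie group is eventually constant. If $X$ is connected, (F4) therefore shows that $N_j$ acts trivially on $X$ for large $j$. If $X=G$, we get that $N_j\cap G^0$ is trivial for large $j$. In both cases there is a good index $j$. By uniform continuity of $X\to X_j$, condition (i) of Lemma \ref{lemcrit} holds as soon as $\rho(H,x)$ is small enough. Condition (ii) is automatic for connected $X$. If $X=G$ and (ii) fails, then $HG^0/G^0$ is a proper closed subgroup of the profinite group $G/G^0$, so $H$ lies in a maximal open subgroup $M$. Then $\rho(H,x)\ge\min_{y}\rho(M,y)>0$, and there are only finitely many such $M$. Thus $H$ is transitive whenever $\rho(H,x)$ is small enough, which is (c).

\subsection{Proof of Theorem \ref{thmprec}}

Both lower bounds come from one coupling. Let $H$ be intransitive, let $x\in X$, and let $\pi:X\to Hx$ be a Borel map sending each point to a nearest point of the orbit. Take independent variables $h_k$ with law $m_H$ and $Z_k$ with law $m$, for $k\in-\N$, and set
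$$\eta_k=h_k\pi(Z_k),\qquad\eta'_k=h_kZ_k.$$
The $\eta_k$ are i.i.d.\ and uniform on $Hx$, so $\eta$ has the law of a solution associated to $m_H\in\Pc_0$. The $\eta'_k$ are i.i.d.\ with law $m$, so $\eta'$ has the law of the solution associated to $m_G\in\Pc_1$. Moreover,
\begin{equation}\label{coupling}
d(\eta_k,\eta'_k)=d(\pi(Z_k),Z_k)\le\rho(H,x).
\end{equation}

\subsubsection{Proof of Part 1}

If $r=0$, choose $(H,x)$ with $\rho(H,x)\le\delta$. Then $\eta'$ is a $\delta$-perturbation both of $\eta$ and of itself, so no test works. Now let $\delta<r/4$. Under $\Pc_0$, the perturbed value of $R_n$ is at least $r/2-\delta>r/4$. Under $\Pc_1$, it is smaller than $r/4$ as soon as the exact value is smaller than $r/4-\delta$. We conclude by Proposition \ref{prop}.

\subsubsection{Proof of Part 2}

Let $\delta\ge r/2$. There is an intransitive $H$ and a point $x$ with $\rho(H,x)\le2\delta$. This is clear if $r=0$. If $r>0$, the infimum defining $r$ is attained. Indeed, the subgroups form a compact set for the Hausdorff distance, $\rho$ is continuous, and a limit with $\rho=r>0$ is intransitive. Let $\tilde\eta_k$ be a measurably chosen geodesic midpoint of $\eta_k$ and $\eta'_k$. By \eqref{coupling}, $\tilde\eta$ is a $\delta$-perturbation of both $\eta$ and $\eta'$.

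Let $\delta<r/2$. Then $r>0$, so $\pi_1(X)$ is finite by Theorem \ref{thmclass}. Let $\nu\in\Pc_0$ and let $\Gamma$ be the subgroup generated by its support. The group $\Gamma/H_\nu$ is topologically generated by one element, so $H_\nu$ contains $[\Gamma,\Gamma]$. Applying (F1) to the image of $\Gamma$ in the isometry group of $X$, we see that $\Gamma$ is intransitive, since otherwise $H_\nu$ would be transitive. The whole path lies in $\Gamma\eta_0$. Hence
$$C_n:=\max_{y\in X}\ \min_{0\le i\le n}d(y,\tilde\eta_{-i})\ge r-\delta>r/2.$$
If $\nu\in\Pc_1$, then $C_n\le R_n+\delta$, where $R_n$ is computed from the exact path. By Proposition \ref{prop}, the test $\mathbf 1_{\{C_n<r/2\}}$ has the required properties.

\subsection{Proof of Corollary \ref{cor}}

By the Main Theorem of \cite{gllm}, there is $\epsilon>0$ such that $\operatorname{diam}(S^N/H)\ge\epsilon$ for all $N\ge2$ and all intransitive $H$. Since $\operatorname{diam}(S^N/H)\le2\rho(H,x)$, we have $r\ge\epsilon/2$, and any $\delta_0<\epsilon/4$ will do.

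Every intransitive subgroup of $O(3)$ is contained in a conjugate of $O(2)\times O(1)$, of the full octahedral group, or of the full icosahedral group. The corresponding quotients of $S^2$ are an arc of length $90^\circ$ and the spherical triangles with angles $(90^\circ,60^\circ,45^\circ)$ and $(90^\circ,60^\circ,36^\circ)$. In each case $\min_x\rho(H,x)$ is the least radius of a ball covering the quotient. For the arc it is $45^\circ$. For the first triangle it exceeds $27^\circ$, because one side has length $\arccos(1/\sqrt3)>54^\circ$. In the second triangle each angle is less than the sum of the other two. The circumcentre is then interior, and the least radius is the circumradius $R$. The half-sum of the angles is $93^\circ$, and the classical formula for the circumradius gives
$$\tan^2R=\frac{-\cos93^\circ}{\cos3^\circ\cos33^\circ\cos57^\circ}=\frac{2\tan3^\circ}{\sin66^\circ}.$$
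Thus $R=18.71\ldots^\circ<27^\circ$ and $r=R$. We conclude by Theorem \ref{thmprec}.

\subsection{Proof of Theorem \ref{thmex}}

\subsubsection{Construction}

Let $W=\Z_2^2$, where $\Z_2$ denotes the $2$-adic integers, and let $\F_2$ be the field with two elements. The functions
$$e_{i,j}(w)=\binom{w_1}{i}\binom{w_2}{j}\bmod2,\qquad i,j\in\N,$$
are continuous and linearly independent over $\F_2$. Those with $i,j<2^k$ form a basis of the functions on $W/2^kW$. Let $V_D$ be the span of the $e_{i,j}$ with $i+j\le D$. By Vandermonde's identity,
\begin{equation}\label{shift}
f(\cdot+s)-f\in V_{D-1}\qquad\text{for }f\in V_D\text{ and }s\in W.
\end{equation}
Let $\Delta_1$ and $\Delta_2$ be these difference operators for $s=(1,0)$ and $s=(0,1)$. For $1\le q\le p$, set $u_{q,p}=e_{2q,\,2p+1-2q}$. For fixed $p$, the $2p$ functions
\begin{equation}\label{indep}
\Delta_1u_{q,p}=e_{2q-1,\,2p+1-2q},\qquad\Delta_2u_{q,p}=e_{2q,\,2p-2q},\qquad1\le q\le p,
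\end{equation}
belong to $V_{2p}$ and are linearly independent modulo $V_{2p-1}$.

Let $X=W\times\F_2^{\N^*}$. Let $G$ be the set of maps
$$g(w,z)=\bigl(w+s,\ (z_p+f_p(w))_{p\ge1}\bigr),\qquad s\in W,$$
for which there is $t\in\F_2^{\N^*}$ such that
\begin{equation}\label{defG}
f_p\in s_1u_{p,p}+\sum_{q=1}^pt_qu_{q,p}+V_{2p}\qquad\text{for all }p\ge1.
\end{equation}
Here $s_1$ is read modulo $2$. The parameters $s=s(g)$ and $t=t(g)$ are determined by $g$, and by \eqref{shift} they add under composition. Thus $G$ is a group. It is compact, metrizable and totally disconnected as a closed subset of $W\times\prod_pV_{2p+1}$. It acts transitively, since $s$ is arbitrary and constants may be added to the $f_p$. We give $X$ any compatible invariant metric. The measure $m$ is the product Haar measure.

\subsubsection{There is no exhausting chain}

We claim that a subgroup $H$ with $s(H)=W$ has at most two orbits. Take $a,b\in H$ with $s(a)=(1,0)$ and $s(b)=(0,1)$, and write $f_p^a,f_p^b$ for their functions. The commutator $c=(ba)^{-1}ab$ is given by
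$$c(w,z)=(w,z+\kappa(w)),\qquad\kappa_p=\Delta_2f_p^a+\Delta_1f_p^b.$$
By \eqref{defG},
$$\kappa_p\in\Delta_2u_{p,p}+\sum_{q=1}^p\bigl(t_q(a)\Delta_2u_{q,p}+t_q(b)\Delta_1u_{q,p}\bigr)+V_{2p-1}.$$
In view of \eqref{indep}, we have $\kappa_p\in V_{2p}\setminus V_{2p-1}$ except possibly when $(t_1(a),\dots,t_p(a))=(0,\dots,0,1)$. This exception occurs for at most one $p$, and the remaining $\kappa_p$ are linearly independent. So there is at most one non-trivial linear relation between the $\kappa_p$. By duality, the closed subgroup $Q$ of $\F_2^{\N^*}$ generated by $\kappa(W)$ has index at most $2$.

For $g\in H$ we have $g^{-1}cg(w,z)=(w,z+\kappa(w+s(g)))$. Since $s(H)=W$, the orbit of $(w,z)$ contains $\{w\}\times(z+Q)$, and every orbit projects onto $W$. This proves the claim.

Now suppose that $(H_k)$ is an exhausting chain. The subgroups $s(H_k)$ have dense union in $W$. So for large $k$ the group $s(H_k)$ maps onto $W/2W$, and therefore equals $W$. From then on each $H_k$ has exactly two orbits, and since the groups increase, these orbits do not depend on $k$. They are closed, so the closure of $\bigcup_kH_k$ preserves them. This is a contradiction.

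\subsubsection{There is no uniform test}

Let $M_p=\{g\in G:f_p=0\}$. This subgroup preserves $z_p$. Given $s\in W$, the choice $t_p=s_1$ and $t_q=0$ for $q\ne p$ allows $f_p=0$ in \eqref{defG}. The other functions can be changed by arbitrary constants. Hence the orbits of $M_p$ are exactly $\{z_p=0\}$ and $\{z_p=1\}$. Letting $p\to\infty$, we get $r=0$, so the pair $(G,X)$ is in Case C.

For $f\in V_{2p}$, let $\tau_f\in G$ be the map that adds $f(w)$ to $z_p$ and fixes the other coordinates. Let $\nu_f\in\Pc_0$ be the Haar measure of $\tau_fM_p\tau_f^{-1}$. Under $\Pb^*_{\nu_f}$, a fair bit $\sigma$ is drawn, and then $\eta_0,\dots,\eta_{-n}$ are i.i.d.\ with law $m$ conditioned on $\{z_p=f(w)+\sigma\}$.

Now draw $f$ uniformly in $V_{2p}$, so that $f+\sigma$ is uniform as well. Under this mixture, the coordinates other than $z_p$ have the same joint law as under $m^{\otimes(n+1)}$, and are independent of $f+\sigma$. The $z_p$-coordinates are the values of $f+\sigma$ at the observed points $w^{(0)},\dots,w^{(n)}$ of $W$. If $p\ge2^k$, then $V_{2p}$ contains all functions on $W/2^kW$. These values are therefore independent fair bits whenever the points $w^{(i)}$ are distinct modulo $2^kW$. The mixture is thus within total variation distance $\binom{n+1}{2}4^{-k}$ of $m^{\otimes(n+1)}$, which is the law of the observations under $\Pb^*_{m_G}$. We obtain
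$$\E^*_{m_G}[A_n]\le\sup_{\nu\in\Pc_0}\E^*_\nu[A_n]+\binom{n+1}{2}4^{-k}$$
for every $k$, and \eqref{nopower} follows. Since $m_G\in\Pc_1$, there is no uniform test. A pointwise test exists by Theorem \ref{thmchain}.

\begin{thebibliography}{99}
\bibitem{auy} J. Akahori, C. Uenishi and K. Yano. Stochastic equations on compact groups in discrete negative time. \emph{Probab. Theory Related Fields} 140 (2008), 569--593.
\bibitem{bsgm} P. Boeken, E. Skapinakis, K. Genin and J. M. Mooij. Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946.
\bibitem{bs} A. Borel and J.-P. Serre. Th\'eor\`emes de finitude en cohomologie galoisienne. \emph{Comment. Math. Helv.} 39 (1964), 111--164.
\bibitem{ckkp} B. Csik\'os, T. K\'atay, A. Kocsis and M. P\'alfy. Compact Lie groups isolated up to conjugacy. arXiv:2209.15389.
\bibitem{dr} S. Delattre and M. Rosenbaum. Testing the finiteness of the support of a distribution: a statistical look at Tsirelson's equation. \emph{Electron. Commun. Probab.} 17 (2012), no.~25, 1--7. Numbering as in arXiv:1202.5638.
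\bibitem{dp} A. Dembo and Y. Peres. A topological criterion for hypothesis testing. \emph{Ann. Statist.} 22 (1994), 106--117.
\bibitem{gs} P. Gartside and M. Smith. Counting the closed subgroups of profinite groups. arXiv:0809.4734.
\bibitem{gllm} C. Gorodski, C. Lange, A. Lytchak and R. A. E. Mendes. A diameter gap for quotients of the unit sphere. \emph{J. Eur. Math. Soc.} 25 (2023). Numbering as in arXiv:1903.12619.
\bibitem{hm} K. H. Hofmann and S. A. Morris. \emph{The Structure of Compact Groups}. De Gruyter, 1998.
\bibitem{ki} Y. Kawada and K. It\^o. On the probability distribution on a compact group I. \emph{Proc. Phys.-Math. Soc. Japan} 22 (1940), 977--998.
\bibitem{mz} D. Montgomery and L. Zippin. \emph{Topological Transformation Groups}. Interscience, 1955.
\bibitem{st} K. Stromberg. Probabilities on a compact group. \emph{Trans. Amer. Math. Soc.} 94 (1960), 295--309.
\bibitem{yy} K. Yano and M. Yor. Around Tsirelson's equation, or: The evolution process may not explain everything. arXiv:0906.3442.
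\bibitem{y} M. Yor. Tsirel'son's equation in discrete time. \emph{Probab. Theory Related Fields} 91 (1992), 135--152.
\end{thebibliography}

\end{document}
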